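# What Is an Approximate Model Worth When It Eliminates No Action?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown Markov decision process lies within total-variation distance $\beta$ of a known model in which every action but one, at each state, loses at least $\Delta$. Let $H=1/(1-\gamma)$ and $C=\beta H(H+2)$. Feng, Yin and Yang showed that no learning is needed once $\Delta$ exceeds a threshold of order $C$. Below that threshold, their algorithm may keep every action.

We show that the model then still limits how often one must depart from its policy: the best policy with at most $d$ deviations is within $(1-\Delta/C)^{d+1}C$ of optimal. We use this to determine the sample complexity of $\varepsilon$-optimal online control with a generative model. Fix $\Delta/C$ and $\varepsilon/C$ with $(1-\Delta/C)^{d+1}<\varepsilon/C<(1-\Delta/C)^{d}$ and $d\ge1$. For large $H$ and small $\beta H$, the complexity with $S$ states and $A$ actions is
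$$\widetilde\Theta\big(\min\{S,(AH)^d\}\cdot H^3/\varepsilon^2\big).$$
In large state spaces, planning from scratch is exponential in $H$. A model that rules out no action thus makes the cost polynomial, and we identify the degree exactly.

## 1 Introduction

Reinforcement learning (RL) agents often have an approximate model of their environment, such as a simulator, and need only correct its errors with real samples. Feng, Yin and Yang (2019) studied this situation when the true Markov decision process (MDP) $\mathcal M$ is within total-variation (TV) distance $\beta$ of a known model $\mathcal M_0$. Their algorithm discards each action whose gap in $\mathcal M_0$ exceeds $\overline C\approx2\beta H^2$, where $H=1/(1-\gamma)$ is the horizon. It then spends $\widetilde O(H^3/\varepsilon^2)$ samples on each remaining action.

This guarantee changes abruptly at the threshold. Suppose that $\mathcal M_0$ has a unique optimal policy $\pi_0$ and that all other actions have gap $\Delta$. If $\Delta\ge\overline C$, no samples are needed. If $\Delta$ is a constant factor smaller, all actions survive, and the bound is that of learning from scratch. This suggests a question.

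> *What is an approximate model worth when it eliminates no action?*

We show that it bounds the number of decisions that the agent has to make. Call an action other than $\pi_0(s)$ a *deviation*, and put $C=\beta H(H+2)$ and $\rho=1-\Delta/C$. Any single deviation may be optimal in $\mathcal M$, and an optimal policy may deviate infinitely often. Nevertheless, $d$ well-placed deviations come within $\rho^{d+1}C$ of the optimal value, whatever the horizon.

To turn this into a sample bound, we let the agent sample while it acts, as in online planning. For $\rho^{d+1}<\varepsilon/C<\rho^d$ with $d\ge1$, we prove matching upper and lower bounds of order
$$\min\{S,\,(AH)^d\}\cdot\frac{H^3}{\varepsilon^2}.$$
Here the ratios $\Delta/C$ and $\varepsilon/C$ are fixed, $H$ is large and $\beta H$ is small. Action elimination gives $SA$ in place of the minimum.

The term $(AH)^d$ counts the ways to place $d$ deviations. It is attained for arbitrary stochastic transitions by an algorithm that needs only the policy $\pi_0$ from the model. The term $S$ is attained by never sampling a deviation and using the model's prediction of its effect instead. The lower bound allows full knowledge of $\mathcal M_0$ and queries at arbitrary states.

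### 1.1 Related Work

The closest work is Feng, Yin and Yang (2019), whose distance and action sets we use. Jiang (2018) studies models that are wrong on a few state-action pairs. Later work considers predicted $Q$-values (Golowich and Moitra, 2022), predicted transitions of unknown accuracy (Lyu, Jiang and Cheung, 2025), and data from shifted dynamics (Wu et al., 2026). These are tabular results. To our knowledge, no bound independent of $S$ and polynomial in $H$ was known for a TV ball in the range where samples are needed.

Without a model, the tabular rate is $\widetilde\Theta(SAH^3/\varepsilon^2)$ (Azar, Munos and Kappen, 2013; Li et al., 2020). Sparse sampling removes the dependence on $S$ at a cost exponential in $H$, which is unavoidable in general (Kearns, Mansour and Ng, 2002). The refined bounds of Grill, Valko and Munos (2016) and Jonsson et al. (2020) depend on near-optimal nodes or gaps in the *true* MDP. We assume gaps only in the known model. In the true MDP, all actions may be tied.

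Several of our ideas have precedents.

- Searching over few departures from a heuristic is limited discrepancy search (Harvey and Ginsberg, 1995).
- Approximation by boundedly many interventions is standard in impulse control (see, e.g., Hamadène and Djehiche, 2025). Our Lemma 2 is in the spirit of the concavity argument of Hanouzet and Joly (1978).
- Zanette, Kochenderfer and Brunskill (2019) save samples by using the fact that good policies rarely take actions with large gaps.
- Chen and Goldberg (2018) solve $n$-step optimal stopping to accuracy $\eta$ with $e^{O(\eta^{-2})}n^{O(1/\eta)}$ simulations. Our exact degree requires a cost linear in $n$, so we prove the version that we need (Lemma 3).

**Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 derives them from seven lemmas, which are proved in Appendix A. Sections 5 and 6 discuss consequences and limitations.

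## 2 Preliminary

We write $H=1/(1-\gamma)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

**Markov Decision Process.** An MDP $\mathcal M=(\mathcal S,\{\mathcal A^s\}_{s\in\mathcal S},p,r,\gamma)$ has at most $S$ states, at most $A$ actions per state, and rewards $r(s,a,s')\in[0,1]$. We use $V^\pi,Q^\pi,V^*,Q^*$ for its discounted value functions. A policy is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ at every state. For $V:\mathcal S\to\mathbb R$, put
$$Q_V(s,a)=\sum_{s'}p(s'|s,a)\big(r(s,a,s')+\gamma V(s')\big).$$
This map is monotone and affine in $V$. For the model $\mathcal M_0$, we write $p_0,r_0,V_0^*,Q_0^*$ and $Q_{0,V}$.

**TV-distance for MDPs.** The ball $B_{\rm TV}(\mathcal M_0,\beta)$ consists of the MDPs that have the same states, actions and discount factor as $\mathcal M_0$ and satisfy
$$\max_{s,a}\|p(\cdot|s,a)-p_0(\cdot|s,a)\|_1\le\beta,\qquad\|r-r_0\|_\infty\le\beta .$$

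**Gaps and Deviations.** Let $\mathrm{gap}(s,a)=V_0^*(s)-Q_0^*(s,a)$, and for $c>0$ let $\mathcal A^s_{\mathcal M_0}(c)=\{a:\mathrm{gap}(s,a)<c\}$. Fix an optimal policy $\pi_0$ of $\mathcal M_0$. Given $\Delta>0$, an action outside $\mathcal A^s_{\mathcal M_0}(\Delta)$ is a *deviation*. The model is *$\Delta$-separated* if $\mathcal A^s_{\mathcal M_0}(\Delta)=\{\pi_0(s)\}$ for all $s$. Throughout,
$$C=\beta H(H+2),\qquad\rho=\max\{0,\,1-\Delta/C\}.$$

**Generative Model and Controllers.** A call to the generative model at $(s,a)$ returns an independent $s'\sim p(\cdot|s,a)$ and the reward. A *controller* acts in $\mathcal M$ from a given initial state. It observes its trajectory and may make calls before each action. Its *budget* is an upper bound on the total number of calls during the whole infinite run. Learning a policy first and then executing it is a special case.

**Near-Optimal RL Algorithm.** We use Theorem 1 of Li et al. (2020). For $0<\varepsilon\le H$ and known mean rewards, it gives an algorithm that takes $O\big(H^3\varepsilon^{-2}\log(SAH/(\varepsilon\delta))\big)$ samples per state-action pair. With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal stationary policy.

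The same bound applies in our setting. Mean rewards can first be estimated to within $\varepsilon/(4H)$ at no greater cost. Unequal action sets can be padded with known zero-reward self-loops, and replacing such a loop by a real action never lowers a policy's value.

## 3 Main Results

**Problem 1.** Given a $\Delta$-separated model $\mathcal M_0$, call a controller *$\varepsilon$-optimal* if its expected return is at least $V^*(s)-\varepsilon$ for every $\mathcal M\in B_{\rm TV}(\mathcal M_0,\beta)$ and every initial state $s$. What is the smallest budget $T^*$ such that every such model, with at most $S$ states and $A$ actions per state, admits an $\varepsilon$-optimal controller?

Our starting point holds for every model, separated or not.

**Theorem 1 (Few Deviations Suffice).** *Let $\mathcal M\in B_{\rm TV}(\mathcal M_0,\beta)$, $\Delta>0$ and $d\ge0$. There is a $\rho^{d+1}C$-optimal policy for $\mathcal M$ that makes at most $d$ deviations on every trajectory. It depends only on the current state and the number of deviations made so far.*

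In a separated model, choosing when to deviate next is an optimal stopping problem along a trajectory of $\pi_0$. The payoff for stopping is determined by the same problem with one deviation fewer. Algorithm 1 solves these nested problems by simulation.

> **Algorithm 1: Control with $d$ Deviations**
>
> **Input:** $\pi_0$, $C$, $d$, a tolerance $\eta$, and a generative model of $\mathcal M$. Put $n=\lceil H\log(1/\eta)\rceil$.
>
> **Score$_j(s)$.** For each deviation $a$ at $s$:
> 1. Estimate $Q^{\pi_0}(s,a)-V^{\pi_0}(s)$ from rollouts.
> 2. If $j\ge2$, draw $k$ states $s'\sim p(\cdot|s,a)$ and simulate Stop$_{j-1}(s')$ from each. Add $\gamma$ times their average report to the estimate.
>
> Return the action $\hat a$ with the largest estimate, and that estimate clipped to $[0,C]$, denoted $\hat g$. If $s$ has no deviation, return $\hat g=0$.
>
> **Stop$_j(s)$.** Follow $\pi_0$ through states $s_0=s,s_1,\dots,s_n$, computing $(\hat a_t,\hat g_t)=$ Score$_j(s_t)$ along the way. Apply the stopping rule of Lemma 3 to the chain $X_t=(t,s_t,\hat a_t,\hat g_t)$, with payoff $\gamma^t\hat g_t/C$. If the rule stops at time $\tau$, report $\gamma^\tau\hat g_\tau$. Otherwise report $0$.
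>
> **Control.** For $j=d,\dots,1$, run Stop$_j$ along the real trajectory. If it stops, play $\hat a_\tau$. If it does not, leave the loop. After the loop, or as soon as the budget is exhausted, follow $\pi_0$ forever.

Every call to a procedure uses fresh samples. The sample sizes are given in the proof of Lemma 4.

**Theorem 2 (Main Result – Upper Bound).** *Let $0<\varepsilon<\min\{C,H\}$ and $\Lambda=\log(2AH^2/\varepsilon)$.*

*(a) Suppose that $\mathcal M_0$ is $\Delta$-separated, $d\ge1$, and $\zeta:=\varepsilon/C-\rho^{d+1}>0$. Then Algorithm 1 with $\eta=\zeta/(7d^2)$ is $\varepsilon$-optimal with budget*
$$K(d,\zeta)\,(AH)^d\,\frac{H^3}{\varepsilon^2}\,\Lambda^{d+1},$$
*where $K(d,\zeta)$ depends only on $d$ and $\zeta$.*

*(b) Let $\mathcal M_0$ be arbitrary, and put $c=4C^2/(H\varepsilon)$. With probability at least $1-\delta$, an $\varepsilon$-optimal stationary policy can be learned from*
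$$\widetilde O\Big(\sum_{s\in\mathcal S}|\mathcal A^s_{\mathcal M_0}(c)|\cdot\frac{H^3}{\varepsilon^2}\Big)$$
*samples.*

**Theorem 3 (Main Result – Lower Bound).** *Fix $\kappa,\alpha\in(0,1)$ and $d\ge1$ with $\alpha<(1-\kappa)^d$. There is $c_0>0$, depending only on $\kappa,\alpha,d$, with the following property. If $S,H\ge1/c_0$, $A\ge2$, $0<\beta\le c_0/H$, $\Delta=\kappa C$ and $\varepsilon=\alpha C$, then*
$$T^*\ge c_0\min\{S,(AH)^d\}\,\frac{H^3}{\varepsilon^2}.$$

**Corollary 1 (The Sample Complexity).** *Fix $\kappa,\alpha\in(0,1)$, and let $\Delta=\kappa C$ and $\varepsilon=\alpha C$. If $\alpha\ge1-\kappa$, then $T^*=0$. If $(1-\kappa)^{d+1}<\alpha<(1-\kappa)^d$ with $d\ge1$, then for all $A\ge2$, all sufficiently large $S$ and $H$, and all sufficiently small $\beta H$,*
$$T^*=\widetilde\Theta\Big(\min\{S,(AH)^d\}\cdot\frac{H^3}{\varepsilon^2}\Big).$$
*The thresholds, the hidden constants and the hidden power of $\Lambda$ depend only on $\kappa$ and $\alpha$.*

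## 4 Analysis

This section derives the results from lemmas whose proofs are in Appendix A.

### 4.1 Proofs of the Upper Bound

Put $U=V_0^*+C/2$. The first lemma is the simulation lemma (Kearns and Singh, 2002; see also Lobel and Parr, 2024) in a form that retains the gaps.

**Lemma 1.** *Let $\mathcal M\in B_{\rm TV}(\mathcal M_0,\beta)$. Then:*

1. *$|Q_V-Q_{0,V}|\le C/(2H)$ for every $V$ with values in $[0,H]$.*
2. *$Q_U(s,a)\le U(s)-\mathrm{gap}(s,a)$.*
3. *$V^\pi(s)\le U(s)-\mathbb E^\pi_s\sum_t\gamma^t\,\mathrm{gap}(s_t,a_t)$ for every policy $\pi$.*
4. *$U-C\le V^{\pi_0}\le V^*\le U$.*

Let $V^{(j)}$ be the optimal value when at most $j$ deviations are allowed. Adding a counter to the state gives a finite MDP. Hence this value is attained by a policy of the form in Theorem 1, and
$$V^{(j)}(s)=\max\Big\{\max_{a\in\mathcal A^s_{\mathcal M_0}(\Delta)}Q_{V^{(j)}}(s,a),\ \max_{a\notin\mathcal A^s_{\mathcal M_0}(\Delta)}Q_{V^{(j-1)}}(s,a)\Big\}.\tag{1}$$
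The second maximum is omitted for $j=0$.

Each deviation uses up $\Delta$ of an interval of possible values whose length is at most $C$. The next lemma shows that these reductions multiply.

**Lemma 2.** *For every $j\ge0$, $\;V^*-V^{(j)}\le\rho^{j+1}\big(U-V^{(j)}\big)$.*

Since $U-V^{(j)}\le U-V^{\pi_0}\le C$, Theorem 1 follows.

We turn to optimal stopping. Let $X_0,\dots,X_n$ be a Markov chain whose state records the time, and let $z$ be a known payoff function with values in $[0,1]$. A rule observes the chain in order. It may draw independent successors of any state that it has observed or drawn. It earns $z(X_\tau)$ if it stops at time $\tau$, and $0$ if it never stops. Let $\mathrm{OPT}$ be the optimal expected payoff when the transition law is known.

**Lemma 3.** *For each $\eta\in(0,1)$, there is a rule that does not know the transition law and earns at least $\mathrm{OPT}-\eta$ in expectation. It never stops where $z=0$. It draws at most $K_1(\eta)\,n$ successors in expectation, where $K_1(\eta)=\exp(O(\eta^{-3}\log(2/\eta)))$.*

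The rule uses short simulations to discard all but a bounded number of stopping opportunities. It then applies sparse sampling to the rest.

Each level of Algorithm 1 therefore costs a factor $\widetilde O(AH)$. The rollout cost $H^3/\varepsilon^2$ is paid only once, because the levels pass each other reports in $[0,C]$, which have little noise relative to $\varepsilon$.

**Lemma 4.** *Under the hypotheses of Theorem 2(a), run Algorithm 1 with no budget limit. Its expected return from $s$ is at least $V^{(d)}(s)-6d^2\eta C$. Its expected number of calls is at most*
$$\overline T=K_2(d,\eta)\,(AH)^dH^3\varepsilon^{-2}\Lambda^{d+1}.$$

Now impose the budget $\overline T/\eta$. By Markov's inequality, the unlimited run exceeds it with probability at most $\eta$. Switching to $\pi_0$ at that point loses at most $C$, by Lemma 1(4). The total loss is at most $\rho^{d+1}C+6d^2\eta C+\eta C\le\varepsilon$. This proves Theorem 2(a).

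For part (b), define a hybrid MDP $\mathcal M'$. It has the transitions and rewards of $\mathcal M$ at actions in $\mathcal A^s_{\mathcal M_0}(c)$, and those of $\mathcal M_0$ at all other actions.

**Lemma 5.** *Every stationary policy that is $\varepsilon/2$-optimal for $\mathcal M'$ is $\varepsilon$-optimal for $\mathcal M$.*

Run the algorithm of Li et al. on $\mathcal M'$. Only actions in $\mathcal A^s_{\mathcal M_0}(c)$ need real samples, which proves Theorem 2(b).

These results give the upper bounds in Corollary 1.

- If $\alpha\ge1-\kappa$, Theorem 1 with $d=0$ shows that $\pi_0$ is $\varepsilon$-optimal.
- Otherwise, if $S>(AH)^d$, use Theorem 2(a).
- If $S\le(AH)^d$, use Theorem 2(b) with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2H)$, so that the expected loss is at most $\varepsilon$. The threshold is $c=8C/(\alpha H)$, which is at most $\Delta$ once $H\ge8/(\alpha\kappa)$. Only one action per state is then sampled.

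### 4.2 Proofs of the Lower Bound

We hide one good leaf in a tree, as in Kearns, Mansour and Ng (2002). Each leaf is expensive to test, as in Azar, Munos and Kappen (2013). The tree must also lie close to a separated model, while keeping almost all of the value $\rho^dC$ that Theorem 1 permits.

**Construction of the Hard Case.** Let $\theta\in(0,1/10)$ be small, and assume $H\ge1/\theta$ and $\beta\le\theta/(4H)$. Put
$$q=\frac{\theta}{2H},\quad\lambda=\gamma(1-2q),\quad w=\lfloor\theta H\rfloor,\quad C'=\frac{\gamma\beta H}{1-\lambda},\quad\phi=1-\frac{\Delta}{\lambda C'}.$$
Choose $\nu\in(0,1]$ such that $\lambda\nu/(1-\lambda+\lambda\nu)=\phi$.

We first describe a skeleton with $d$ levels.

- A *window* is a path of $w$ states. The default action moves along the path, and from its last state to a common *sink*. Level 1 has a single window, whose first state is the root.
- Each of the other $A-1$ actions at a window state leads to its own *delay state*. A delay state has one action, which moves on with probability $\nu$ and otherwise stays in place.
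- A delay state of level $j<d$ moves on to its own window of level $j+1$. A delay state of level $d$ moves on to its own *leaf*.
- Each leaf and the sink have one action, a self-loop.

To fit the skeleton into $S$ states, let
$$N=\min\Big\{\big((A-1)w\big)^d,\ \Big\lfloor\frac{S-3}{2d+1}\Big\rfloor\Big\}.$$
Order the leaves depth first, with earlier window positions first. Keep the first $N$ leaves, their ancestors and the sink. Delete non-default actions that lead to removed states, and redirect such default actions to the sink.

Finally, add an absorbing state *win* with reward $1$ and an absorbing state *lose* with reward $0$. Every skeleton state pays $1/2$. An MDP is specified by a *tilt* $\xi(s)\in[-2,2]$ at each skeleton state. Every action at $s$ leads to win with probability $q+\xi(s)\beta/2$ and to lose with probability $q-\xi(s)\beta/2$. With the remaining probability $1-2q$, it makes the skeleton move.

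**Prior Model $\mathcal M_0$ and Hypotheses of $\mathcal M$.** We use the following tilts.

- In $\mathcal M_0$, the tilt is $-1$ at delay states and $+1$ at all other skeleton states.
- In $\mathcal M_\varnothing$, the tilt is $0$ everywhere.
- In $\mathcal M_y$, for a leaf $y$, the tilt is $2$ at $y$ and $0$ elsewhere.

Start the controller at the root. Write $\mathbb P_\varnothing$ and $\mathbb P_y$ for the resulting laws, and $E_y$ for the event that the real trajectory enters $y$. Put $\mu=(\rho^d-\alpha)/2>0$.

**Lemma 6.** *Suppose that $\theta$ is small enough in terms of $\kappa,\alpha,d$. Then $\nu$ exists, $\mathcal M_0$ is $\Delta$-separated and has at most $S$ states, and all hypotheses lie in $B_{\rm TV}(\mathcal M_0,\beta)$. Every $\varepsilon$-optimal controller satisfies $\mathbb P_y(E_y)\ge\mu$ for every leaf $y$.*

**Lemma 7.** *Every controller with budget $T$ satisfies*
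$$\frac1N\sum_y\mathbb P_y(E_y)\le\frac1N+\sqrt{\frac{\beta^2T}{qN}}.$$

Fix $\theta$ as in Lemma 6. For large $S$ and $H$ we have $N\ge2/\mu$, and the two lemmas give
$$T\ge\frac{\mu^2qN}{4\beta^2}=\frac{\mu^2\theta N}{8\beta^2H}\ge\frac{\mu^2\theta\alpha^2}{8}\cdot\frac{NH^3}{\varepsilon^2}.$$
The last step uses $\varepsilon\ge\alpha\beta H^2$. Since $(A-1)w\ge\theta AH/4$, the number $N$ is at least a constant times $\min\{S,(AH)^d\}$. This proves Theorem 3 and completes Corollary 1.

## 5 Further Discussion

### 5.1 Parameter Relations

For $\Delta=C/2$ and an unrestricted number of states, Corollary 1 gives the following.

| Accuracy | Sample complexity |
|---|---|
| $\varepsilon\ge C/2$ | $0$ |
| $C/4<\varepsilon<C/2$ | $\widetilde\Theta(AH^4/\varepsilon^2)$ |
| $C/8<\varepsilon<C/4$ | $\widetilde\Theta(A^2H^5/\varepsilon^2)$ |
| $C/16<\varepsilon<C/8$ | $\widetilde\Theta(A^3H^6/\varepsilon^2)$ |

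For small $\Delta/C$, we have $d\approx(C/\Delta)\log(C/\varepsilon)$. This tends to infinity as $\Delta/C\to0$, so closeness in TV distance alone gives no polynomial bound independent of $S$.

### 5.2 $C$ and $\overline C$

For large $H$ and small $\beta H$, the constant $C$ is about half of the elimination threshold $\overline C$. If $\Delta\ge C$, Theorem 1 says that $\pi_0$ is optimal. The best scenario of Feng, Yin and Yang thus corresponds to $\rho=0$.

For $\Delta<C$, Theorem 1 is asymptotically sharp, including its constant. In $\mathcal M_y$, a policy with fewer than $d$ deviations cannot reach a leaf. By the proof of Lemma 6, it loses $(\rho^d-o(1))C$ as $\theta\to0$.

Theorem 2(b) lowers the threshold for *sampling* an action from about $\beta H^2$ to order $\beta^2H^3/\varepsilon$. This is an improvement whenever $\varepsilon\gg\beta H$, and it needs no separation. Actions between the two thresholds are kept, but the model predicts their effects well enough.

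## 6 Conclusion and Future Work

A separated approximate model reduces control to a bounded number of deviations, even when it eliminates no action. That number fixes the polynomial degree of the sample complexity in large state spaces.

Three questions remain. Corollary 1 does not cover the boundary values $\varepsilon/C=\rho^j$ with $j\ge2$. The upper bounds hold for every $\beta$, but we match them only when $\beta H$ is small. Finally, our constant $K(d,\zeta)$ is exponential in a polynomial of $d/\zeta$. The results determine the exponents of $S$, $A$ and $H$, but Algorithm 1 is not practical as it stands.

## Appendix A. Proofs of the Main Results

### A.1 Proofs of the Upper Bound

**Proof of Lemma 1.** At any pair $(s,a)$,
$$Q_V-Q_{0,V}=\sum_{s'}p\,(r-r_0)+\sum_{s'}(p-p_0)\big(r_0+\gamma V-H/2\big).$$
Since $r_0+\gamma V\in[0,H]$, the absolute value is at most $\beta+\beta H/2=C/(2H)$. This proves part 1.

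Part 2 follows from
$$Q_U=Q_{V_0^*}+\gamma C/2\le Q_0^*+\frac{C}{2H}+\frac{\gamma C}{2}=Q_0^*+C/2.$$

For any $V$, telescoping gives
$$V^\pi(s)-V(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(Q_V(s_t,a_t)-V(s_t)\big).\tag{2}$$
This identity also holds for the expected return of any controller. Taking $V=U$ proves part 3, and hence $V^*\le U$. Taking $V=V_0^*$ and $\pi=\pi_0$, and using part 1, gives $V^{\pi_0}\ge V_0^*-C/2=U-C$. ∎

**Proof of Lemma 2.** Put $F_j=(1-\rho^{j+1})V^{(j)}+\rho^{j+1}U$ and $F_{-1}=U$. We prove $V^*\le F_j$ by induction. The case $j=-1$ is Lemma 1(4).

Let $j\ge0$. We have $(1-\rho)(U-V^{(j)})\le(1-\rho)C\le\Delta$, so
$$U-\Delta\le(1-\rho)V^{(j)}+\rho U.\tag{3}$$
Suppose that $a$ is a deviation at $s$. The induction hypothesis, equation (1), Lemma 1(2) and inequality (3) give
$$Q^*(s,a)\le Q_{F_{j-1}}(s,a)\le(1-\rho^j)V^{(j)}(s)+\rho^j\big(U(s)-\Delta\big)\le F_j(s),$$
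where $\rho^0=1$.

Suppose that $a$ is not a deviation. Then (1) and Lemma 1(2) give $Q_{F_j}(s,a)\le F_j(s)$. With $e=\max_s(V^*(s)-F_j(s))$, it follows that $Q^*(s,a)\le F_j(s)+\gamma e$.

Maximizing over $a$ and $s$ yields $e\le\max\{0,\gamma e\}$. Hence $e\le0$. ∎

**Proof of Lemma 3.** Let $m=\lceil4/\eta\rceil$. We proceed in four steps, each of which loses at most $1/m$.

*Step 1: rounding.* Round $z$ down to a multiple of $1/m$. There are now at most $m$ positive payoff levels.

*Step 2: marking.* Let $x$ be a state at time $t$ with $z(x)>0$. A *probe* from $x$ simulates the chain until it meets a later payoff of at least $z(x)$, or reaches time $n$. It *fails* if it meets no such payoff. Let $f(x)$ be the failure probability. We *mark* $x$ if at least one of $m$ independent probes fails. States with $z(x)=0$ are neither probed nor marked, and we set $f(x)=0$ for them.

We claim that allowing stops only at marked states loses at most $1/m$. Let $u=\max\{z,h\}$ be the optimal value function, where $h(x)=\mathbb E[u(X_{t+1})\mid X_t=x]$ and $h=0$ at time $n$. Waiting for the next payoff of at least $z(x)$ shows that $h\ge z(1-f)$. Hence $u-h\le f$.

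Consider the rule that stops at the first marked state with $z\ge h$. Let $\ell(x)$ be its expected loss from $x$, before the mark at $x$ is drawn. Put $\bar\ell(x)=\mathbb E[\ell(X_{t+1})\mid X_t=x]$, with $\bar\ell=0$ at time $n$. If $z<h$, then $\ell=\bar\ell$. Otherwise,
$$\ell=(1-f)^m(u-h+\bar\ell)\le e^{-mf}(f+\bar\ell).$$
Since $e^{-mf}(1+mf)\le1$, backward induction gives $\ell\le1/m$.

*Step 3: marks are few and cheap.* Start from any state. The quantity $f(X_t)$ is the conditional probability that $z(X_t)$ is positive and exceeds every later payoff. On any path, the times with this property have distinct positive payoffs, so there are at most $m$ of them. The expected number of marks is therefore at most
$$m\,\mathbb E\sum_tf(X_t)\le m^2.$$
By Markov's inequality, allowing stops only at the first $D=m^3$ marks loses at most $1/m$.

To bound the cost, let $\sigma_t$ be the first time after $t$ with payoff at least $z(X_t)$, or $n$ if there is none. Given $X_t$, the length of a probe has the law of $\sigma_t-t$. Among times $t$ with the same payoff, the intervals $(t,\sigma_t]$ are disjoint. There are at most $m$ positive levels and $m$ probes per state, so marking a whole path takes at most $m^2n$ draws in expectation.

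*Step 4: sparse sampling.* The successive marked states form a Markov chain $Y_1,Y_2,\dots$, once we append an absorbing state of payoff $0$. By Step 3, one transition of this chain can be simulated with at most $(m^2+1)n$ draws in expectation.

Define
$$v_0=0,\qquad h_i(y)=\mathbb E[v_{i-1}(Y_2)\mid Y_1=y],\qquad v_i=\max\{z,h_i\}.$$
Then $\mathbb E\,v_D(Y_1)$ is the optimal value of the problem left after Step 3.

Let $B=m^2D^4$. Estimate these functions recursively. Put $\hat v_0=0$, let $\hat h_i(y)$ be the average of $\hat v_{i-1}$ over $B$ fresh successors of $y$, and put $\hat v_i=\max\{z,\hat h_i\}$. Each average adds at most $B^{-1/2}$ to the expected absolute error, and the maximum adds nothing. Thus $\mathbb E|\hat h_i(y)-h_i(y)|\le iB^{-1/2}$.

At a marked state with $i$ opportunities remaining, our rule stops if $z\ge\hat h_i$. A wrong decision costs $|z-h_i|\le|\hat h_i-h_i|$. Summed over at most $D$ decisions, the expected loss is at most $D^2B^{-1/2}=1/m$.

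The total loss is at most $4/m\le\eta$. The expected number of draws is at most $m^2n+2DB^D(m^2+1)n$, which has the stated form. ∎

**Proof of Lemma 4.** Separation gives $V^{(0)}=V^{\pi_0}$. Put $G_j=V^{(j)}-V^{\pi_0}\in[0,C]$. For $j\ge1$ and a deviation $a$, define
$$g_j(s,a)=Q_{V^{(j-1)}}(s,a)-V^{\pi_0}(s)=Q^{\pi_0}(s,a)-V^{\pi_0}(s)+\gamma\sum_{s'}p(s'|s,a)G_{j-1}(s').$$
This lies in $[-H,C]$. Let $g_j(s)=\max\{0,\max_ag_j(s,a)\}$. Equation (1) becomes
$$G_j(s)=\max\Big\{g_j(s),\ \gamma\sum_{s'}p(s'|s,\pi_0(s))G_j(s')\Big\}.$$
So $G_j$ is the value of optimally stopping a trajectory of $\pi_0$ with payoff $\gamma^tg_j(s_t)$.

*Sample sizes.* Note that $\eta\varepsilon<\eta C<\varepsilon<H$. Put
$$\delta'=\frac{\eta C}{(H+C)(n+1)}.$$
Estimate each of $Q^{\pi_0}(s,a)$ and $V^{\pi_0}(s)$ from $O\big((H/(\eta C))^2\log(A/\delta')\big)$ rollouts of length $\lceil H\log(8H/(\eta C))\rceil$. Take $k=O(\eta^{-2}\log(A/\delta'))$.

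Truncating the rollouts biases each of the two estimates by at most $\eta C/8$. By Hoeffding's inequality and a union bound, the constants can be chosen so that the following holds with probability at least $1-\delta'$, for all actions in one call to Score. Each rollout average is within $\eta C/8$ of its mean, and each average of reports is within $\eta C/2$ of its mean.

Let $R_j(s)\in[0,C]$ be the report of Stop$_j(s)$, with $R_0=0$. Put $b_j=\max_s|\mathbb ER_j(s)-G_j(s)|$, so that $b_0=0$. With probability at least $1-\delta'$, every estimate in Score$_j(s)$ is within $b_{j-1}+\eta C$ of $g_j(s,a)$. We then call the score *accurate*.

*Bias of the reports.* For the analysis, continue the chain $X_t$ to time $n$ even if the rule has stopped. Let $E$ be the event that its $n+1$ scores are all accurate. Then $\mathbb P(E^c)\le\eta C/(H+C)$, and so
$$\mathbb E\max_{t\le n}|\hat g_t-g_j(s_t)|\le b_{j-1}+2\eta C.$$

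Consider the stopping problem with exact payoffs $\gamma^tg_j(s_t)$ for $t\le n$. Its value lies in $[G_j(s)-\eta C,\,G_j(s)]$, because $\gamma^n\le\eta$. Observing the scores does not change this value, since past scores are independent of future states given the current state. The chain $X_t$ therefore satisfies $|C\cdot\mathrm{OPT}-G_j(s)|\le b_{j-1}+3\eta C$. Lemma 3 now gives $b_j\le b_{j-1}+4\eta C$. Hence $b_j\le4j\eta C$.

*Return of the controller.* Let $J_j$ be the expected return when the control loop starts at $j$, so that $J_0=V^{\pi_0}$. Put $L_j=\max_s(V^{(j)}(s)-J_j(s))\ge0$. In the next display, the integrands are zero if the rule never stops. By the strong Markov property,
$$J_j(s)-V^{\pi_0}(s)=\mathbb E\Big[\gamma^\tau\big(Q_{J_{j-1}}(s_\tau,\hat a_\tau)-V^{\pi_0}(s_\tau)\big)\Big]\ge\mathbb E\big[\gamma^\tau g_j(s_\tau,\hat a_\tau)\big]-L_{j-1}.$$
The rule stops only when $\hat g_\tau>0$, so clipping has not increased the estimate there. On $E$, we thus have $g_j(s_\tau,\hat a_\tau)\ge\hat g_\tau-b_{j-1}-\eta C$. Off $E$, we have $g_j(s_\tau,\hat a_\tau)\ge\hat g_\tau-(H+C)$. It follows that
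$$J_j(s)-V^{\pi_0}(s)\ge\mathbb ER_j(s)-b_{j-1}-2\eta C-L_{j-1}.$$
Therefore
$$L_j\le L_{j-1}+b_j+b_{j-1}+2\eta C\le L_{j-1}+(8j-2)\eta C.$$
Summing gives $L_d\le(4d^2+2d)\eta C\le6d^2\eta C$.

*Number of calls.* Let $T_j$ be the largest expected number of calls made by Stop$_j$, including those for its own path, and put $T_0=0$. In this paragraph, constants may depend on $d$ and $\eta$. We have $n=O(H)$ and $k=O(\Lambda)$. The rollouts for one action take $O(H^3\varepsilon^{-2}\Lambda^2)$ calls.

Stop$_j$ generates at most $(K_1(\eta)+2)n$ states of $X$ in expectation. Each takes at most one transition and one call to Score$_j$, whose expected cost is bounded uniformly given the past. Thus
$$T_j\le O(AH)\cdot\big(H^3\varepsilon^{-2}\Lambda^2+\Lambda\,T_{j-1}\big).$$
Induction gives $T_j=O\big((AH)^jH^3\varepsilon^{-2}\Lambda^{j+1}\big)$. The controller makes at most $T_1+\dots+T_d$ calls in expectation. ∎

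**Proof of Lemma 5.** Both $\mathcal M$ and $\mathcal M'$ lie in $B_{\rm TV}(\mathcal M_0,\beta)$. Let $\pi$ be a stationary policy that is $C$-optimal in one of them. In that MDP, Lemma 1(4) gives $V^\pi\ge U-2C$. Lemma 1(3) then gives
$$\mathbb E^\pi_s\sum_t\gamma^t\,\mathbf 1\{\mathrm{gap}(s_t,a_t)\ge c\}\le2C/c.$$
Apply (2) in the same MDP, taking $V$ to be the value of $\pi$ in the other one. The summand vanishes when the gap is below $c$. Otherwise its absolute value is at most $C/(2H)$, by Lemma 1(1). Hence
$$\|V^\pi_{\mathcal M}-V^\pi_{\mathcal M'}\|_\infty\le\frac{C^2}{cH}=\frac\varepsilon4.$$
This applies to an $\varepsilon/2$-optimal policy $\hat\pi$ of $\mathcal M'$ and to an optimal policy $\pi^*$ of $\mathcal M$. Therefore
$$V^{\hat\pi}_{\mathcal M}\ge V^{\hat\pi}_{\mathcal M'}-\varepsilon/4\ge V^{\pi^*}_{\mathcal M'}-3\varepsilon/4\ge V^*_{\mathcal M}-\varepsilon.\qquad∎$$

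### A.2 Proofs of the Lower Bound

**Proof of Lemma 6.** *Parameters.* We have $1/H\le1-\lambda\le(1+\theta)/H$ and $C'/C=\gamma/((1-\lambda)(H+2))$. Together with $H\ge1/\theta$, these give
$$\lambda\ge\lambda^w\ge1-2\theta,\qquad1-4\theta\le\frac{C'}{C}\le1,\qquad1-\frac{\kappa}{1-6\theta}\le\phi\le\rho.$$
For small enough $\theta$, we therefore have $0<\phi\le\lambda$, so $\nu$ exists. We also have
$$C'(\lambda^w\phi)^d\ge(\rho^d-\mu)C=(\alpha+\mu)C.\tag{4}$$
All transition probabilities are valid because $\beta\le q/2$.

*Size and distance.* Each level keeps at most $N$ delay states. By the ordering of the leaves, every kept window state has a kept delay state of its own. There are thus at most $2dN+N+3\le S$ states.

In each hypothesis, the tilt at every skeleton state differs by exactly $1$ from its tilt in $\mathcal M_0$. The corresponding transition laws are at $\ell_1$ distance $\beta$, and the rewards agree.

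*Values.* Let $\Phi$ equal $H$ at win, $0$ at lose, and $H/2$ on the skeleton. Set $\xi=0$ at win and lose. For every action,
$$Q_\Phi(s,a)-\Phi(s)=\gamma\beta H\,\xi(s)/2=(1-\lambda)C'\,\xi(s)/2.$$
By (2), the expected return of any controller from a skeleton state is
$$\frac H2+\frac{(1-\lambda)C'}{2}\,\mathbb E\sum_t\gamma^t\xi(s_t).\tag{5}$$
The trajectory is still on the skeleton at time $t$ with probability $(1-2q)^t$. So the effective discount factor along the skeleton is $\lambda$. The number $\sigma\ge1$ of skeleton moves needed to leave a delay state is geometric with parameter $\nu$, and $\mathbb E\lambda^\sigma=\phi$.

*Separation.* In $\mathcal M_0$, start from a window state, a leaf or the sink. The default policy meets only tilt $+1$ while on the skeleton. It earns $H/2+C'/2$, which is the largest value that (5) allows. A delay state has value
$$\frac H2+\frac{C'}2\big(\phi-(1-\phi)\big)=\frac H2+\frac{C'}2-(1-\phi)C'.$$
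Every non-default action therefore has gap $\lambda(1-\phi)C'=\Delta$.

*Reaching the good leaf.* In $\mathcal M_y$, entering $y$ at time $t$ contributes $\gamma^tC'$ to (5). A controller thus earns at most $H/2+C'\,\mathbb P_y(E_y)$.

The policy that heads for $y$ spends at most $w$ steps in each of $d$ windows and crosses $d$ delay states. It earns at least $H/2+C'(\lambda^w\phi)^d$. By (4), an $\alpha C$-optimal controller must have $C'\,\mathbb P_y(E_y)\ge\mu C$. Since $C'\le C$, the claim follows. ∎

**Proof of Lemma 7.** Record the controller's random choices, its calls and its real transitions until the real trajectory first enters a leaf, the sink, win or lose. This happens after finitely many steps almost surely. The record determines the events $E_y$, and these events are disjoint. Let $T_y$ be the number of recorded calls at $y$, so that $\sum_yT_y\le T$.

The models $\mathcal M_\varnothing$ and $\mathcal M_y$ differ only at $y$, and no recorded real transition starts at $y$. The Kullback–Leibler divergence of one call at $y$ is
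$$q\log\frac{q}{q+\beta}+q\log\frac{q}{q-\beta}=-q\log\Big(1-\frac{\beta^2}{q^2}\Big)\le\frac{2\beta^2}{q}.$$
By the chain rule, the divergence between the two laws of the record is at most $2\beta^2\,\mathbb E_\varnothing[T_y]/q$. Pinsker's inequality gives
$$\mathbb P_y(E_y)\le\mathbb P_\varnothing(E_y)+\sqrt{\beta^2\,\mathbb E_\varnothing[T_y]/q}.$$
Average over the $N$ leaves. The bound $\sum_y\mathbb P_\varnothing(E_y)\le1$ and the concavity of the square root complete the proof. ∎
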